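\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Worst-Case Sobolev Approximation by Analytic Sigmoidal\\ Networks with Unit Weights and Bounded Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Mao and Xu obtained the optimal $L^2$ rate $n^{-r/d}$ on $H^r(\Omega)$ with two kinds of prescribed features. The first consists of dilates of any analytic activation whose Taylor coefficients obey a non-cancellation condition. The second consists of $\tanh$ neurons with unit weights and biases in a fixed interval. We show that the second result does not extend to the activations of the first, and we determine the rate that replaces it. We construct an increasing analytic sigmoid, arbitrarily close to $\tanh$ on a strip and satisfying the non-cancellation condition, for which the error is at least $(\Lambda_n\log n)^{-r}$ for infinitely many $n$. Here $\Lambda_n\to\infty$ is prescribed arbitrarily. This holds in every dimension, even if the unit weights and bounded biases are adapted to the target and the outer coefficients are unrestricted. Conversely, every increasing sigmoid that is bounded and holomorphic on a strip attains $O((\log n)^{-r})$ with prescribed features. For biases in $[-B,B]$, the worst error over such sigmoids near $\tanh$ has the exact order
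$$(B+\log n)^{-r},\qquad n\simeq m^d,\quad 1\le B\le (m/\log m)^{1/2}.$$
The rate $n^{-r/d}$ is recovered, with arbitrary distinct biases in a fixed interval, when some derivative of the activation is meromorphic on a strip with a finite, nonzero number of poles.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix an activation $\sigma\colon\RR\to\RR$ and a bounded domain $\Omega\subset\RR^d$. The shallow networks with $n$ neurons, unit weights and biases bounded by $B$ form the set
\begin{equation}\label{eqn:class}
\Sigma_n(\sigma,B)=\Big\{x\mapsto\sum_{i=1}^n a_i\sigma(\theta_i\cdot x+b_i):\ \theta_i\in\Sph,\ |b_i|\le B,\ a_i\in\RR\Big\}.
\end{equation}
With unrestricted weights and biases, every continuous nonpolynomial activation is universal \cite{cybenko,leshno}. For suitable activations, density survives when the weights have unit length \cite{ito} or the inner parameters are bounded \cite{stinchcombe}. The survey \cite{pinkus} describes these results and their connection with mean-periodic functions \cite{schwartz}. The corresponding quantitative problem concerns the worst-case error of a set $V\subset L^2(\Omega)$,
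\begin{equation*}
E_r(V)=\sup_{\|f\|_{H^r(\Omega)}\le1}\dist(f,V),\qquad \dist(f,V)=\inf_{u\in V}\|f-u\|_{L^2(\Omega)}.
\end{equation*}
For linear spaces of dimension $n$ the best possible order is $n^{-r/d}$ \cite{dhm}. Mhaskar \cite{mhaskar} attained it for smooth activations, using prescribed weights that cluster at the origin.

Li, Mao and Xu \cite{lmx} recently attained the same order with parameters spread over fixed intervals. They give two constructions. The first \cite[Theorem~1 and Corollary~1]{lmx} uses the dilates $\sigma(w\cdot x)$. It applies to analytic activations satisfying the non-cancellation condition
\begin{equation}\label{eqn:nc}
\frac{|\sigma^{(k)}(0)|}{k!}\ge c\,\rho^{-k}\quad(k=0,1,2,\dots)\qquad\text{for some }c,\rho>0.
\end{equation}
The second \cite[Theorem~2 and Corollary~2]{lmx} uses translates. It combines $m$ quasi-Chebyshev biases from any bounded interval with about $m^{d-1}$ unit directions, by Petrushev's lifting argument \cite{petrushev}, and it implies
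\begin{equation}\label{eqn:tanh}
E_r\big(\Sigma_n(\tanh,B)\big)\lesssim n^{-r/d}\qquad\text{for each fixed }B>0.
\end{equation}
The proof of \eqref{eqn:tanh} uses the fact that $\tanh t$ is a rational function of $e^{2t}$. It is natural to ask whether this is only a convenience, so that \eqref{eqn:tanh} holds for every analytic sigmoid satisfying \eqref{eqn:nc}.

We show that the answer is negative and that the loss is exponential. Let $\cS_\delta$ be the class of increasing activations that satisfy \eqref{eqn:nc} and lie within $\delta\le1/4$ of $\tanh$ on a fixed complex strip (Definition~\ref{def:class}). For fixed $\delta>0$ and $B\ge1$ we prove
\begin{equation}\label{eqn:main}
\sup_{\sigma\in\cS_\delta}E_r\big(\Sigma_n(\sigma,B)\big)\simeq(\log n)^{-r},\qquad n\ge2.
\end{equation}
A single activation in $\cS_\delta$ and a single target realize the lower bound for infinitely many $n$, up to a factor that decays as slowly as one wishes. For this activation, prescribed dilates converge at the rate $n^{-r/d}$ by \cite{lmx}, while optimally chosen translates with bounded biases have no algebraic rate.

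The upper bound in \eqref{eqn:main} requires neither \eqref{eqn:nc} nor closeness to $\tanh$, and it is attained by linearized networks with arbitrary distinct biases. We also prove that no single activation in $\cS_\delta$ is logarithmically slow at all widths, so the subsequence in the example cannot be avoided. Finally, we isolate a property of $\tanh$ that does imply \eqref{eqn:tanh}, namely the presence of finitely many poles in a strip. This extends the second construction of \cite{lmx} to all five families of activations in \cite[Theorem~4]{lmx}, and to softplus and SiLU.

Several other results are related. Fu and Wang \cite{fuwang} prove the rate $n^{-r/d}$ for direction--offset dictionaries with the $\tanh$, logistic and error-function activations. Their weights and biases grow with the resolution, so their networks are not of the form \eqref{eqn:class}. The lower bounds of Attali \cite{attali} for analytic activations, and the entropy bounds of Petrova and Wojtaszczyk \cite{pw}, constrain the outer coefficients. Mao and Xu \cite{maoxu} allow arbitrary outer coefficients and obtain algebraic saturation for linearized ReLU$^k$ networks on the sphere. We are not aware of an earlier rate for \eqref{eqn:class} that covers all increasing sigmoids bounded and holomorphic on a strip, or of an earlier logarithmic lower bound for one of them.

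Unrestricted outer coefficients are the main difficulty in the lower bound. In the manner of a Liouville number, our activation is extremely close, on an interval of length comparable to $\log n$, to an exponential polynomial with about $\log n$ terms. This alone proves nothing, because a network could cancel the exponential polynomial and magnify the remainder. We therefore insert a further term of intermediate size. This term controls the moments of the coefficients in terms of the norm of the network, but it varies too rapidly to help in approximating a smooth target.

Section~\ref{sec:prelim} collects definitions and tools. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge1$, $r>0$, and $\Omega$ is a domain contained in the ball $\{|x|\le R_0\}$. The space $H^r(\Omega)$ consists of the restrictions of functions in $H^r(\RR^d)$, with the quotient norm. On extension domains this is the usual space. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\simeq$, may depend on the fixed data but not on $m$, $n$ or $B$. We write $S_a=\{z:|\im z|<a\}$ and $\widehat\mu(\xi)=\int e^{-i\xi t}\,d\mu(t)$. The norm $\|\cdot\|_{C^k}$ is the largest supremum of a partial derivative of order at most $k$. A holomorphic function is called real if it is real on $\RR$.

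\begin{definition}[Product feature space]\label{def:space}
For $d\ge2$, let $\Theta_m\subset\Sph$ have $\simeq m^{d-1}$ points and mesh norm $\lesssim m^{-1}$. For $d=1$, let $\Theta_m=\{1\}$. Given a set $\cB_m$ of $m$ distinct real numbers, put
$$V_m(\sigma)=\operatorname{span}\{\sigma(\theta\cdot\circ+b):\theta\in\Theta_m,\ b\in\cB_m\}.$$
We say that $\cB_m$ \emph{fills} $[-B,B]$ if it is contained in this interval and has mesh norm $\lesssim B/m$ there.
\end{definition}

The space $V_m(\sigma)$ has $n=m|\Theta_m|\simeq m^d$ features. Quasi-uniform and quasi-Chebyshev subsets of $[-B,B]$, in the sense of \cite{lmx}, fill the interval.

\begin{definition}[Sigmoids near $\tanh$]\label{def:class}
For $0<\delta\le1/4$, the class $\cS_\delta$ consists of the real holomorphic functions $\sigma$ on $S_{1/32}$ such that $\sigma'>0$ on $\RR$, $|\sigma-\tanh|\le\delta$ on $S_{1/32}$, and \eqref{eqn:nc} holds.
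\end{definition}

\subsection{A dual criterion}

We call a real measure \emph{admissible} if it is supported in $[-R_0,R_0]$ and has total variation at most $1$. For a real unit vector $g\in L^2(\Omega)$ and $\theta\in\Sph$, let $\mu_{g,\theta}$ be the image of $|\Omega|^{-1/2}g\,dx$ under $x\mapsto-\theta\cdot x$. This measure is admissible, and
\begin{equation}\label{eqn:zeros}
g\perp V_m(\sigma)\quad\Longrightarrow\quad(\sigma*\mu_{g,\theta})(b)=0\quad\text{for all }\theta\in\Theta_m,\ b\in\cB_m.
\end{equation}

\begin{lemma}\label{lem:dual}
There is $c>0$ with the following property. Let $1\le N\le cm$, and suppose that $|\widehat\mu_{g,\theta}|\le e^{-N}$ on $[-N,N]$ for all $\theta\in\Theta_m$ and all unit vectors $g\perp V_m(\sigma)$. Then $E_r(V_m(\sigma))\lesssim N^{-r}$, with a constant independent of $\sigma$ and $\cB_m$.
\end{lemma}

\begin{proof}
Extend $g$ by zero. We claim that $|\widehat g|\lesssim e^{-N}$ on the ball of radius $N$. For $d=1$ this is the hypothesis. For $d\ge2$, fix $|t|\le N$ and put $J=\lceil(e^2R_0+1)N\rceil$. By Taylor's formula, the function
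$$\theta\mapsto\widehat\mu_{g,\theta}(t)=|\Omega|^{-1/2}\widehat g(-t\theta)$$
is within $(R_0N)^J/J!\le e^{-N}$ of a spherical polynomial of degree less than $J$. If $c$ is small, Bernstein's inequality on great circles bounds this polynomial by twice its maximum modulus on $\Theta_m$. This proves the claim.

Plancherel's identity now gives $|\langle f,g\rangle|\lesssim(N^{d/2}e^{-N}+N^{-r})\|f\|_{H^r(\Omega)}$. Taking the supremum over $g$ proves the lemma.
\end{proof}

\subsection{Exponential polynomials and interpolation}

An \emph{exponential polynomial of order at most $D$} is a solution of $P(d/dt)p=0$, where $P$ is a monic complex polynomial of degree at most $D$. The roots of $P$ are its \emph{exponents}. The translates of $p$ span a space of dimension at most $D$ that is closed under differentiation. The first lemma is a Nikolskii inequality of the type studied by Borwein and Erd\'elyi \cite{be}.

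\begin{lemma}\label{lem:nik}
If $p$ is an exponential polynomial of order at most $D$, then
$$\ell\,|p(t_0)|^2\le D\int_{t_0-\ell}^{t_0+\ell}|p(t)|^2\,dt,\qquad t_0\in\RR,\ \ell>0.$$
\end{lemma}

\begin{proof}
The operator on $L^2(0,\ell)$ with kernel $p(t_0+s-t)$ has rank at most $D$ and trace $\ell p(t_0)$. Its squared Hilbert--Schmidt norm is at most $\ell\int_{t_0-\ell}^{t_0+\ell}|p|^2$. The squared modulus of the trace is at most the rank times the squared Hilbert--Schmidt norm.
\end{proof}

\begin{lemma}[Tur\'an--Nazarov inequality \cite{nazarov}]\label{lem:turan}
There is an absolute constant $C$ such that, if $p$ has order at most $D$ and its exponents $\lambda$ satisfy $|\re\lambda|\le s$, then for all bounded intervals $J'\subset J$,
$$\sup_J|p|\le e^{s|J|}\big(C|J|/|J'|\big)^{D}\sup_{J'}|p|.$$
\end{lemma}

The inequality is usually stated for distinct exponents. Repeated exponents follow by a limit.

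\begin{lemma}[Kergin interpolation \cite{kergin,micchelli}]\label{lem:kergin}
Let $z_1,\dots,z_n$ lie in a compact convex set $Z\subset\{z\in\RR^{d+1}:|z|\le X\}$, and let $\Phi$ be smooth near $Z$. Then $\Phi$ agrees at these points with a polynomial of degree less than $n$ whose monomial coefficients have absolute sum at most $e^{(d+1)(1+X)}\|\Phi\|_{C^{n-1}(Z)}$.
\end{lemma}

\begin{proof}
By \cite{micchelli}, the polynomial
$$\sum_{k=0}^{n-1}\int_{\Delta_k}D^k\Phi\Big(\sum_{i=1}^{k+1}t_iz_i\Big)[z-z_1,\dots,z-z_k]\,dt$$
interpolates $\Phi$ at the given points. Here $\Delta_k$ is the simplex of barycentric coordinates, with total mass $1/k!$. The coefficients of the $k$th term have absolute sum at most $\|\Phi\|_{C^k(Z)}\big((d+1)(1+X)\big)^k/k!$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the example. The directions and biases may depend on the target, and the bias range $[-\log n,\log n]$ eventually contains any fixed interval.

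\begin{theorem}\label{thm:example}
Let $0<\delta\le1/4$, and let $\Lambda_n\to\infty$ be a positive sequence. There is $\sigma\in\cS_\delta$ with the following property. For every $d\ge1$, every bounded domain $\Omega\subset\RR^d$ and every $r>0$, some $f\in H^r(\Omega)$ satisfies
\begin{equation*}
\limsup_{n\to\infty}\ (\Lambda_n\log n)^r\,\dist\big(f,\Sigma_n(\sigma,\log n)\big)=\infty.
\end{equation*}
\end{theorem}

The next theorem shows that nothing worse can happen. Its hypothesis holds with $\nu=1$ for every nonconstant increasing activation that is bounded and holomorphic on a strip. Indeed, $\sigma'$ is then integrable on $\RR$ and bounded on each narrower strip.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be real analytic on $\RR$. Suppose that some derivative $\sigma^{(\nu)}$, $\nu\ge0$, is a nonzero element of $L^2(\RR)$ and extends to a bounded holomorphic function on a strip $S_a$. Let $m\ge2$.
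\begin{enumerate}
\item If the sets $\cB_m$ lie in a fixed bounded interval, then $E_r(V_m(\sigma))\lesssim(\log m)^{-r}$.
\item If $\cB_m$ fills $[-B,B]$ and $1\le B\le(m/\log m)^{1/2}$, then $E_r(V_m(\sigma))\lesssim(B+\log m)^{-r}$.
\item In the setting of part 1, $\liminf_{m\to\infty}(\log m)^AE_r(V_m(\sigma))=0$ for every $A>0$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:example}, the rate in part 1 cannot be replaced by any fixed sequence that is $o((\log m)^{-r})$. By part 3, the upper limit in Theorem~\ref{thm:example} cannot be replaced by a lower limit when, for instance, $\Lambda_n\le\log n$. If the worst activation is chosen separately for each width, the order is exact at every width.

\begin{theorem}\label{thm:minimax}
Fix $0<\delta\le1/4$. For all $n\ge1$ and $B\ge1$,
\begin{equation}\label{eqn:lower}
\sup_{\sigma\in\cS_\delta}E_r\big(\Sigma_n(\sigma,B)\big)\gtrsim(B+\log n)^{-r}.
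\end{equation}
If $m\ge2$, $n=m|\Theta_m|$, $1\le B\le(m/\log m)^{1/2}$, and $\cB_m$ fills $[-B,B]$, then
\begin{equation}\label{eqn:minimax}
\sup_{\sigma\in\cS_\delta}E_r\big(\Sigma_n(\sigma,B)\big)\simeq\sup_{\sigma\in\cS_\delta}E_r\big(V_m(\sigma)\big)\simeq(B+\log n)^{-r}.
\end{equation}
\end{theorem}

Monotonicity in $n$ then gives \eqref{eqn:main}. By \eqref{eqn:lower}, the rate $n^{-r/d}$ can hold uniformly on $\cS_\delta$ only if $B\gtrsim n^{1/d}$. The last theorem gives a condition under which a fixed interval suffices.

\begin{theorem}\label{thm:poles}
Let $\sigma$ be real analytic on $\RR$. Suppose that some derivative $\sigma^{(\nu)}$, $\nu\ge0$, extends meromorphically to a strip $S_a$ and has a finite, nonzero number of poles there. Then, for arbitrary sets $\cB_m$ of $m$ distinct points in a fixed bounded interval,
$$E_r(V_m(\sigma))\lesssim m^{-r}\simeq n^{-r/d},\qquad n=m|\Theta_m|.$$
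\end{theorem}

With $\nu=0$ this applies to $\tanh$, the logistic function, SiLU $t/(1+e^{-t})$, and all nonpolynomial rational functions without real poles. With $\nu=1$ it applies to $\arctan$ and to softplus $\log(1+e^t)$.

\section{Proofs of the main results}\label{sec:proofs}

We first give a local condition on $\sigma$ that obstructs all networks of a given width, and then construct sigmoids that satisfy it. For the upper bounds, we show that a measure which nearly annihilates $\sigma$ on a long interval must have very small low frequencies.

\subsection{An obstruction for unrestricted outer coefficients}

For an integer $n\ge2$, put
$$\cR_n=\{z\in S_{1/32}:|\re z|<2\log n\},\qquad w_n(z)=e^{-n^5}z^ne^{n^4z}.$$
The powers of $n$ in this subsection and the next are not optimized.

\begin{definition}[Degenerate activation]
An activation $\sigma\in\cS_{1/4}$ is \emph{$(n,D)$-degenerate} if there is a real exponential polynomial $p$ of order at most $D$, with purely imaginary exponents of modulus at most $n^9$, such that
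\begin{equation}\label{eqn:degenerate}
|\sigma-p-w_n|\le e^{-n^7}\quad\text{on }\cR_n.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:obstruction}
There are $n_0$ and $C$, depending only on $d,\Omega,r$, with the following property. Let $n\ge n_0$ and $1\le D\le n^{1/4}$, and let $\sigma$ be $(n,D)$-degenerate. Then there are $g_0,g\in C_c^\infty(\Omega)$ such that
$$\|g_0\|_{L^2}=1,\qquad\|g-g_0\|_{L^2}\le\tfrac12,\qquad\|g_0\|_{H^r(\Omega)}\le CD^r,$$
and
\begin{equation}\label{eqn:obstruction}
3\dist\big(f,\Sigma_n(\sigma,\log n)\big)\ge|\langle f,g\rangle|-e^{-n}\|f\|_{L^2(\Omega)},\qquad f\in L^2(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
We may take $D$ to be an integer. Move the origin to a point of $\Omega$, which changes each bias by at most $R_0$. Fix coefficients $a_i$, unit vectors $\theta_i$, and biases $|b_i|\le B':=\log n+R_0$. For a function $v$ of one variable, write
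$$u_v(x)=\sum_{i=1}^na_iv(\theta_i\cdot x+b_i).$$
Put $T=n^4$ and $h=\sigma-p-w_n$, and define
$$\fM=\max_{|\alpha|+j<n}\Big|\sum_{i=1}^na_i\theta_i^\alpha b_i^je^{Tb_i}\Big|.$$
All estimates below hold for $n\ge n_0$, uniformly in the parameters of the network.

\textbf{Step 1. The moments control the network.}
We claim that every bounded holomorphic function $v$ on $\cR_n$ satisfies
\begin{equation}\label{eqn:moments-control}
\|u_v\|_{C^{6n}(\Omega)}\le e^{n^5}\,\fM\,\sup_{\cR_n}|v|.
\end{equation}
Fix $x\in\Omega$ and $|\beta|\le6n$, and let
$$\Phi(\theta,b)=e^{-Tb}\theta^\beta v^{(|\beta|)}(\theta\cdot x+b),\qquad Z=\{|\theta|\le1\}\times[-B',B'].$$
On a complex neighborhood of $Z$ whose radius depends only on $\Omega$, the argument $\theta\cdot x+b$ stays in $\cR_n$ at distance at least $1/64$ from the boundary. Cauchy's estimates, applied first to $v$ and then to $\Phi$, give
$$\|\Phi\|_{C^{n-1}(Z)}\le e^{Cn^4\log n}\sup_{\cR_n}|v|.$$
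We have $\partial^\beta u_v(x)=\sum_ia_ie^{Tb_i}\Phi(\theta_i,b_i)$. Replacing $\Phi$ in this sum by the polynomial of Lemma~\ref{lem:kergin} proves \eqref{eqn:moments-control}.

\textbf{Step 2. The network controls the moments.}
Let $i\xi_k$ be the exponents of $p$, listed with multiplicity, and put $Q(s)=\prod_k(s+\xi_k^2)$. Fix $\alpha,j$ with $|\alpha|+j<n$. The function
$$s\mapsto\frac{j!}{n!}\,\frac{(\sqrt s-T)^{n-j}}{s^{|\alpha|/2}\,Q(s)}$$
is holomorphic and bounded by $1$ on the disc $|s-T^2|\le1$. Let $U$ be its Taylor polynomial of degree $n$ at $T^2$. The coefficients of $U$ in powers of $s-T^2$ have modulus at most $1$. The polynomial $P(z)=z^{|\alpha|}Q(z^2)U(z^2)$ satisfies
$$P(z)\equiv\frac{j!}{n!}(z-T)^{n-j}\pmod{(z-T)^{n+1}}.$$
Hence $P(d/dt)w_n=e^{-n^5}t^je^{Tt}$, while $P(d/dt)p=0$.

Consider the operator $\mathcal L=\partial^\alpha Q(\Delta)U(\Delta)$. It has order at most $5n$, and its coefficients have absolute sum at most
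$$(d+n^{18})^D(n+1)(d+T^2)^n\le e^{n^2}.$$
Since $|\theta_i|=1$, it maps $v(\theta_i\cdot x+b_i)$ to $\theta_i^\alpha\,(P(d/dt)v)(\theta_i\cdot x+b_i)$. Therefore
$$\mathcal L(u_\sigma-u_h)(0)=e^{-n^5}\sum_ia_i\theta_i^\alpha b_i^je^{Tb_i}.$$
By \eqref{eqn:degenerate} and \eqref{eqn:moments-control}, $|\mathcal Lu_h(0)|\le e^{n^2+n^5-n^7}\fM$. We maximize over $\alpha,j$ and absorb this term, which gives
\begin{equation}\label{eqn:jet}
\fM\le e^{2n^5}\max_{|\beta|\le5n}|\partial^\beta u_\sigma(0)|.
\end{equation}

The monomial coefficients of a polynomial of degree $k$ are at most $C^{k+1}$ times its norm in $L^2([-1,1]^d)$, as one sees by expanding it in Legendre polynomials. Apply this to the Taylor polynomial of degree $5n$ of $x\mapsto u_\sigma(\varepsilon x)$, with $\varepsilon=e^{-4n^5}$. This yields
$$\max_{|\beta|\le5n}|\partial^\beta u_\sigma(0)|\le e^{n^2}\Big(\varepsilon^{-5n-d/2}\|u_\sigma\|_{L^2(\Omega)}+\varepsilon\|u_\sigma\|_{C^{5n+1}(\Omega)}\Big).$$
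Since $|\sigma|\le2$ on $\cR_n$, the last norm is at most $2e^{n^5}\fM$ by \eqref{eqn:moments-control}. Its contribution to \eqref{eqn:jet} can also be absorbed, so $\fM\le e^{21n^6}\|u_\sigma\|_{L^2(\Omega)}$. Applying \eqref{eqn:moments-control} to $h$, we conclude that
\begin{equation}\label{eqn:remainder}
\|u_h\|_{L^2(\Omega)}\le\tfrac12e^{-n}\|u_\sigma\|_{L^2(\Omega)}.
\end{equation}

\textbf{Step 3. A common annihilator.}
Choose $r_0>0$ with $\{|x|\le2r_0\}\subset\Omega$. Let $\zeta(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\zeta=0$ elsewhere, so that $|\zeta^{(k)}|\le C^{k+1}(k!)^2$. The $D+1$ radial functions
$$x\mapsto\zeta\big((D+1)(|x|^2/r_0^2-1)-l\big),\qquad 0\le l\le D,$$
live on disjoint shells of measure $\simeq1/D$, and their squared $L^2$ norms are $\simeq1/D$.

Let $\mathcal E$ be the real span of the translates of $p$. Since $\dim\mathcal E\le D$, some combination $g_0$ of these functions, with $\|g_0\|_{L^2}=1$, is orthogonal to $v(x_1)$ for all $v\in\mathcal E$. Being radial, it is orthogonal to $v(\theta\cdot x)$ for every unit vector $\theta$. The disjointness of the shells gives $\|g_0\|_{H^k(\RR^d)}\lesssim D^k$ for each fixed integer $k$. Interpolation then gives $\|g_0\|_{H^r}\lesssim D^r$.

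In the variable $s=|x|^2$, the Laplacian of a radial function is $4s\partial_s^2+2d\partial_s$. The bounds on $\zeta^{(k)}$ therefore imply $\|\Delta^kg_0\|_{L^2}\le(CD^2n^6)^k$ for $1\le k\le n+1$. Put
$$g=(1-T^{-2}\Delta)^{n+1}g_0.$$
Since $D\le n^{1/4}$,
$$\|g-g_0\|_{L^2}\le(1+CD^2n^{-2})^{n+1}-1\le\tfrac12.$$
The operator $(1-T^{-2}d^2/dt^2)^{n+1}$ preserves $\mathcal E$ and annihilates every translate of $w_n$. Integration by parts gives $\langle u_p,g\rangle=\langle u_{w_n},g\rangle=0$. By \eqref{eqn:remainder}, it follows that $|\langle u_\sigma,g\rangle|\le e^{-n}\|u_\sigma\|_{L^2}$. Consequently,
$$|\langle f,g\rangle|\le2\|f-u_\sigma\|_{L^2}+e^{-n}\big(\|f\|_{L^2}+\|f-u_\sigma\|_{L^2}\big).$$
The function $g$ does not depend on the network, so \eqref{eqn:obstruction} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}\label{subsec:example}

\begin{proof}
We construct $\sigma'$. Write $\|v\|_{(a)}=\sup_{z\in S_a}(1+|z|^2)|v(z)|$, and let $\cK$ be the space of real holomorphic functions on $S_{3/2}$ with $\|v\|_{(3/2)}<\infty$.

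\textbf{Step 1. A family of activations in $\cS_\delta$.}
Fix a real Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\psi(z)=1+O(z^{256})$ at the origin. It is obtained by prescribing finitely many moments of $\widehat\psi$, and it belongs to $\cK$. For $j\ge1$, put
$$\lambda_j=2^j,\qquad\gamma_j=e^{-\lambda_j/128},\qquad c_j(z)=e^{-\lambda_j/16}\cos(\lambda_jz+\pi/4),\qquad\omega_j(z)=c_j(z)\psi(\gamma_jz).$$
Then
\begin{equation}\label{eqn:omega}
\|\omega_j\|_{(1/32)}\le Ce^{-\lambda_j/16+\lambda_j/32}\gamma_j^{-2}=Ce^{-\lambda_j/64},
\end{equation}
so $\omega=\sum_j\omega_j$ satisfies $\|\omega\|_{(1/32)}<\infty$.

On the unit disc, $|\omega_j-c_j|\le Ce^{\lambda_j}\gamma_j^{256}=Ce^{-\lambda_j}$. For fixed $k\ge1$, the numbers $c_j^{(k)}(0)=\pm2^{-1/2}\lambda_j^ke^{-\lambda_j/16}$ all have the same sign. Keeping only the term with $16k\le\lambda_j<32k$, we obtain
\begin{equation}\label{eqn:omega-taylor}
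\frac{|\omega^{(k)}(0)|}{k!}\ge\frac{(16k)^ke^{-2k}}{\sqrt2\,k!}-C\ge2^{k-1}-C.
\end{equation}

The function $\varrho(z)=(5+z+z^2)/(4+z^2)^2$ belongs to $\cK$, satisfies $\varrho(t)\gtrsim(1+t^2)^{-1}$ on $\RR$, and has no vanishing Taylor coefficient at $0$. Put
$$\tau_0=\sech^2+\eta_1\varrho\in\cK,\qquad\sigma_\tau(z)=\eta_1+\int_0^z(\tau+\eta_2\omega).$$
We choose first $\eta_1>0$ and then $\eta_2>0$ small, each outside a countable set. In this way we arrange three properties: $|\sigma_{\tau_0}-\tanh|\le\delta/2$ on $S_{1/32}$; $\sigma_{\tau_0}'(t)\ge c(1+t^2)^{-1}$ on $\RR$; and no Taylor coefficient of $\sigma_{\tau_0}$ at $0$ vanishes.

There is then $\varepsilon_0>0$ such that, for real holomorphic $\tau$ on $S_1$,
\begin{equation}\label{eqn:ball}
\|\tau-\tau_0\|_{(1)}\le\varepsilon_0\quad\Longrightarrow\quad\sigma_\tau\in\cS_\delta.
\end{equation}
Monotonicity and closeness to $\tanh$ persist because of the weight $1+|z|^2$. The Taylor coefficients of such $\tau$ are uniformly bounded, so \eqref{eqn:omega-taylor} gives \eqref{eqn:nc} beyond a fixed index. The finitely many remaining coefficients stay nonzero if $\varepsilon_0$ is small.

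\textbf{Step 2. Degeneracy at one width.}
We prove the following assertion.

\smallskip
\noindent$(*)$ \emph{Let $\tau\in\cK$ and $\varepsilon>0$. There is $A\ge1$ such that, for every sufficiently large $n$, some $\widetilde\tau\in\cK$ with $\|\widetilde\tau-\tau\|_{(1)}\le\varepsilon$ has this property: if $\tau^*$ lies in the ball \eqref{eqn:ball} and $\|\tau^*-\widetilde\tau\|_{(1)}\le e^{-n^8}$, then $\sigma_{\tau^*}$ is $(n,A\log n)$-degenerate.}
\smallskip

Constants in this step may depend on $\tau$ and $\varepsilon$. Let $\phi$ be a real Schwartz function with integral $1$ and spectrum in $[-1,1]$. For an integer $\kappa\ge1$, put $\tau^\flat(z)=\int\tau(z-y/\kappa)\phi(y)\,dy$. Then $\tau^\flat\in\cK$, and $\|\tau^\flat-\tau\|_{(1)}\le C\kappa^{-1}\|\tau'\|_{(1)}$. Fix $\kappa$ so that this is at most $\varepsilon/2$. Set
$$k=2\kappa+1,\qquad Y=(12k+1)\log n,\qquad D_0=\lceil2Y\rceil,\qquad D_j=256+\lceil128Y/\lambda_j\rceil\quad(j\ge1).$$
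Let $q_0$ and $q_j$ be the Taylor polynomials at $0$ of $\tau^\flat(z)$ and $\psi(\gamma_jz)$, of degrees $D_0-1$ and $D_j-1$. Taylor's formula and Bernstein's inequality on horizontal lines give, for $z\in S_{3/2}$,
\begin{align*}
|\tau^\flat(z)-q_0(z)|&\le C\frac{(\kappa|z|)^{D_0}}{D_0!}\le C2^{-D_0}e^{2\kappa|z|}\le Ce^{-Y+2\kappa|z|},\\
|\psi(\gamma_jz)-q_j(z)|&\le C\gamma_j^{D_j}e^{|z|}\le Ce^{-2\lambda_j-Y+|z|}.
\end{align*}
Define
$$p_1=q_0+\eta_2\sum_{\lambda_j\le n^9}c_jq_j,\qquad v=p_1-\tau^\flat-\eta_2\sum_{\lambda_j\le n^9}\omega_j,\qquad p(z)=\eta_1+\int_0^zp_1.$$
Since $|c_j|\le e^{3\lambda_j/2}$ on $S_{3/2}$,
\begin{equation}\label{eqn:v}
|v(z)|\le Ce^{-Y+2\kappa|z|},\qquad z\in S_{3/2}.
\end{equation}
The function $p$ is a real exponential polynomial with exponents $0$ and $\pm i\lambda_j$, $\lambda_j\le n^9$. There are $O(\log n)$ such indices $j$, and $\sum_j\lambda_j^{-1}=1$. Hence the order of $p$ is at most
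$$1+D_0+2\sum_{\lambda_j\le n^9}D_j\le A\log n,$$
with $A$ depending only on $\kappa$.

We localize with the holomorphic cutoff $\chi(z)=1-\exp(-n^{11}/\cosh z)$. For $z=x+iy\in S_{3/2}$ we have $\re(1/\cosh z)\ge\cos y/\cosh x>0$ and $|\cosh z|\ge ce^{|z|}$. Also $|1-e^{-s}|\le|s|$ when $\re s\ge0$. Thus, for large $n$,
\begin{equation}\label{eqn:chi}
|\chi(z)|\le n^{12}e^{-|z|}\ \text{ on }S_{3/2},\qquad|1-\chi|\le e^{-n^9/2}\ \text{ on }\cR_n.
\end{equation}
Put
$$\widetilde\tau=\tau^\flat+\chi^kv+\chi^{2n^4}w_n'.$$
We have $|w_n'(z)|\le2n^4e^{-n^5+(n^4+n)|z|}$. Together with \eqref{eqn:v} and \eqref{eqn:chi}, this gives, on $S_{3/2}$,
$$|\chi^kv|\le Cn^{-1}e^{-|z|},\qquad|\chi^{2n^4}w_n'|\le2n^4e^{24n^4\log n-n^5}e^{-|z|}.$$
So $\widetilde\tau\in\cK$, and $\|\widetilde\tau-\tau\|_{(1)}\le\varepsilon$ for large $n$.

Finally,
$$(\sigma_{\tau^*}-p-w_n)'=(\tau^*-\widetilde\tau)+(\chi^k-1)v+(\chi^{2n^4}-1)w_n'+\eta_2\sum_{\lambda_j>n^9}\omega_j.$$
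For large $n$, both $|v|$ and $|w_n'|$ are at most $1$ on $\cR_n$. By \eqref{eqn:omega} and \eqref{eqn:chi}, the right-hand side is at most $2e^{-n^8}$ in modulus there. The function $\sigma_{\tau^*}-p-w_n$ vanishes at $0$, so integration gives \eqref{eqn:degenerate}. This proves $(*)$.

\textbf{Step 3. Infinitely many widths.}
Start from $\tau_0$ and $\varepsilon_0$. Given $\tau_{s-1}\in\cK$ and $\varepsilon_{s-1}$, apply $(*)$ with $\varepsilon=\varepsilon_{s-1}/2$, and let $A_s$ be the resulting constant. Choose $n_s\ge s$ so large that $(*)$ applies and
$$A_s\le\Lambda_{n_s}^{1/2},\qquad 1\le A_s\log n_s\le n_s^{1/4}.$$
Let $\tau_s=\widetilde\tau$ and $\varepsilon_s=\min\{\varepsilon_{s-1}/2,e^{-n_s^8}\}$. The closed $\|\cdot\|_{(1)}$-balls with centers $\tau_s$ and radii $\varepsilon_s$ are nested, so they have a common point $\tau^*$. The activation $\sigma=\sigma_{\tau^*}$ belongs to $\cS_\delta$ and is $(n_s,A_s\log n_s)$-degenerate for every $s\ge1$. It does not depend on $d$, $\Omega$ or $r$.

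Now fix $d,\Omega,r$. For large $s$, let $g^{(s)}$ be the function $g$ of Lemma~\ref{lem:obstruction} at the width $n_s$. Testing with the corresponding $g_0$ shows that the functional
$$f\mapsto(\Lambda_{n_s}\log n_s)^r\langle f,g^{(s)}\rangle$$
has norm at least $c\Lambda_{n_s}^{r/2}$ on $H^r(\Omega)$. By the uniform boundedness principle, these functionals are unbounded at some $f\in H^r(\Omega)$. We may assume from the outset that $\Lambda_n\le n$, since decreasing $\Lambda_n$ strengthens the theorem. The last term in \eqref{eqn:obstruction} is then negligible, and the theorem follows.
\end{proof}

\subsection{Convolutions that are small on a long interval}

For $R>0$ and an integer $M\ge2$, let $\varphi_{R,M}$ be the probability density proportional to $(\sin z/z)^{2M}$, where $z=Ry/(2M)$. Its spectrum lies in $[-R,R]$, and
\begin{equation}\label{eqn:phi}
\int|y|^j\varphi_{R,M}(y)\,dy\le C\Big(\frac{2M}R\Big)^j\quad(0\le j\le M),\qquad\int y^2\varphi_{R,M}(y)\,dy\le\frac{CM}{R^2}.
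\end{equation}
The first bound follows from $|z|^j(\sin z/z)^{2M}\le|\sin z/z|^M$ and $\int|\sin z/z|^M\,dz\simeq M^{-1/2}$. For the second, use $|\sin z/z|\le e^{-z^2/6}$ when $|z|\le\pi$ and $|\sin z/z|\le1/|z|$ otherwise.

The next lemma is a local, quantitative form of the classical principle that solutions of $K*\mu=0$ are synthesized from the zeros of $\widehat\mu$ \cite{schwartz}.

\begin{lemma}\label{lem:synthesis}
There are constants $C_0$ and $C$, depending only on $R_0$, with the following property. Let $R\ge2$, let $M$ be an integer, and suppose that
$$C_0R\log R\le M\le R^2,\qquad12M/R\le\ell\le M.$$
Let $K$ be continuous on $\RR$ with $|K|\le1$, and let $\mu$ be an admissible measure such that
$$\max_{[-R,R]}|\widehat\mu|>e^{-R},\qquad|K*\mu|\le e^{-M}\ \text{ on }[-2\ell,2\ell].$$
Then some exponential polynomial $p$ of order at most $CR$, whose exponents have real parts at most $12M/\ell$ in modulus, satisfies $|K*\varphi_{R,M}-p|\le e^{-M/2}$ on $[-\ell,\ell]$.
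\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{R,M}$ and $s=12M/\ell$, so that $12\le s\le R$. The entire function $\widehat\mu$ satisfies $|\widehat\mu(\xi)|\le e^{R_0|\im\xi|}$, and $|\widehat\mu(\xi_0)|>e^{-R}$ at some $\xi_0\in[-R,R]$. By Jensen's formula it has at most $CR$ zeros in $|\xi|\le4R$. Let $P_0$ be the monic polynomial with these zeros, and let $H=\widehat\mu/P_0$.

On the circle $|\xi|=5R$ we have $|P_0|\ge1$, so $|H|\le e^{5R_0R}$ inside it. Also $|H(\xi_0)|\ge e^{-CR\log R}$. Harnack's inequality, applied to $5R_0R-\log|H|$ in $|\xi|<4R$, gives
$$|H(\xi)|\ge e^{-CR\log R},\qquad|\xi|\le2R.$$

Let $P$ be the monic factor of $P_0$ that collects the zeros with $|\im\xi|\le s$, and put $W=P/\widehat\mu$. Within distance $s/2$ of $[-R,R]$, each linear factor of $P_0/P$ has modulus at least $1$. Thus $W$ is holomorphic and bounded by $e^{CR\log R}$ there. Cauchy's estimates, \eqref{eqn:phi} and Leibniz' rule give
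$$\big|(W\widehat\varphi)^{(M)}\big|\le e^{CR\log R}\Big(\frac{2M}s+\frac{2M}R\Big)^M\le e^{CR\log R}\Big(\frac\ell3\Big)^M.$$
The function $W\widehat\varphi$ is of class $C^M$ and is supported in $[-R,R]$. Its inverse Fourier transform $k$ therefore satisfies
$$|k(y)|\le e^{CR\log R}\min\Big\{1,\Big(\frac{\ell}{3|y|}\Big)^M\Big\}.$$

Put $\mathsf D=-i\,d/dy$. Then $k*\mu=P(\mathsf D)\varphi$, and hence $P(\mathsf D)(K*\varphi)=k*(K*\mu)$. Split $k$ into its parts on $|y|\le\ell$ and $|y|>\ell$. Since $\ell\le R^2$ and $|K*\mu|\le1$ everywhere, we obtain
$$|P(\mathsf D)(K*\varphi)|\le e^{CR\log R-M}\quad\text{on }[-\ell,\ell].$$

For every complex $\lambda$, the equation $(\mathsf D-\lambda)v=h$ has a solution on $[-\ell,\ell]$ with $\sup|v|\le2\ell\sup|h|$. It is given by $v(y)=i\int_{y_0}^ye^{i\lambda(y-t)}h(t)\,dt$, where $y_0=-\ell$ if $\im\lambda\ge0$ and $y_0=\ell$ otherwise. Treating the factors of $P$ one at a time, we find $v$ on $[-\ell,\ell]$ with
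$$P(\mathsf D)v=P(\mathsf D)(K*\varphi),\qquad|v|\le(2\ell)^{CR}e^{CR\log R-M}.$$
If $C_0$ is large, the last bound is at most $e^{-M/2}$. The function $p=K*\varphi-v$ solves $P(\mathsf D)p=0$ on $[-\ell,\ell]$ and has the required properties.
\end{proof}

For $L\ge1$, consider the following conditions on a $C^1$ function $K$ on $\RR$:
\begin{equation}\label{eqn:K}
|K|\le1,\qquad|K'|\le L,\qquad\|K\|_{L^2(\RR)}\le L,\qquad|K(t_0)|\ge1/L\ \text{ for some }|t_0|\le L.
\end{equation}

\begin{lemma}\label{lem:low}
There are $C_1$ and $N_0$, depending only on $L$ and $R_0$, with the following property. If $K$ satisfies \eqref{eqn:K}, $\mu$ is admissible, $N\ge N_0$, and
$$|K*\mu|\le e^{-C_1N\log N}\quad\text{on }[-C_1N,C_1N],$$
then $|\widehat\mu|\le e^{-N}$ on $[-N,N]$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails. Take $R=N$, $M=\lceil C_0N\log N\rceil$ and $\ell=C_1N/2$, where $C_1\ge2C_0$. For large $N$, Lemma~\ref{lem:synthesis} applies and provides $p$. By \eqref{eqn:phi},
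$$|K*\varphi_{R,M}-K|\le CL\sqrt M/R,$$
which tends to $0$ as $N\to\infty$. Also $\|K*\varphi_{R,M}\|_{L^2}\le L$. Hence, for large $N$, we have $|p(t_0)|\ge1/(2L)$ and $\|p\|_{L^2(-\ell,\ell)}\le2L$. Lemma~\ref{lem:nik}, with $\ell/2$ in place of $\ell$, gives
$$\frac{C_1N}{4}\cdot\frac1{4L^2}\le CN\cdot4L^2,$$
where $C$ depends only on $R_0$. This is false if $C_1>64CL^4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Multiply $\sigma$ by a constant so that $K=\sigma^{(\nu)}$ is bounded by $1$ on $S_a$. Then \eqref{eqn:K} holds for some $L$. The constants below depend on $\sigma$ only through $\nu$, $a$ and $L$. Since $E_r(V_m(\sigma))\lesssim1$, we may assume that $m$ is large.

Let $\mu=\mu_{g,\theta}$, where $g\perp V_m(\sigma)$ is a unit vector and $\theta\in\Theta_m$. The function $F=K*\mu$ is holomorphic and bounded by $1$ on $S_a$. By \eqref{eqn:zeros} and Rolle's theorem, an interval containing $k$ biases contains at least $k-\nu$ distinct zeros of $F$. For real $y_i$, the map $z\mapsto\tanh\frac{\pi(z-y_i)}{4a}$ sends $S_a$ conformally onto the unit disc. Schwarz's lemma therefore gives, for any distinct real zeros $y_i$ of $F$,
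\begin{equation}\label{eqn:blaschke}
|F(y)|\le\prod_i\tanh\frac{\pi|y-y_i|}{4a}\le\exp\Big(-\sum_ie^{-\pi|y-y_i|/(2a)}\Big),\qquad y\in\RR.
\end{equation}

\textbf{Step 1. Parts 1 and 2.}
Put $c_0=a/(4\pi)$. If $\cB_m\subset[-c_0\log m,c_0\log m]$, then \eqref{eqn:blaschke} gives
\begin{equation}\label{eqn:small}
|K*\mu|\le e^{-(m-\nu)m^{-1/4}}\le e^{-\sqrt m}\quad\text{on }[-c_0\log m,c_0\log m].
\end{equation}
Lemmas~\ref{lem:low} and~\ref{lem:dual}, with $N=(c_0/C_1)\log m$, yield $E_r(V_m(\sigma))\lesssim(\log m)^{-r}$. This proves part 1, and also part 2 when $B\le c_0\log m$.

Now let $B>c_0\log m$, and let $\cB_m$ fill $[-B,B]$. Each $y\in[-B,B]$ has at least $cm/B$ zeros of $F$ within distance $1$. By \eqref{eqn:blaschke}, $|F|\le e^{-c'm/B}$ on $[-B,B]$. Since $B^2\log B\le m$, both lemmas apply with $N=c''B$, where $c''$ is a small constant. This completes part 2.

\textbf{Step 2. Part 3.}
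Suppose that the assertion fails. Then, for some $A>0$, we have $E_r(V_m(\sigma))\ge(\log m)^{-A}$ for all large $m$. Put $A'=\max\{2,2A/r\}$ and $N_m=(\log m)^{A'}$. By Lemma~\ref{lem:dual}, for every large $m$ there is an admissible measure $\mu_m$ that satisfies \eqref{eqn:small} and
\begin{equation}\label{eqn:large}
\max_{[-N_m,N_m]}|\widehat\mu_m|>e^{-N_m}.
\end{equation}
We use a measure from a much larger width to extend the interval on which $\mu_m$ is an approximate annihilator.

Let $C_1$ be the constant of Lemma~\ref{lem:low} for $2L$. Fix a large $m$, and put $N=N_m$ and $\ell=200C_1N$. Let $m'$ be the least integer with $c_0\log m'\ge2\ell$, and put
$$R=N_{m'}\simeq N^{A'},\qquad M=\lceil C_2R\log R\rceil,\qquad\widetilde K=K*\varphi_{R,M},$$
where $C_2\ge C_0$ is a large constant. For large $m$, Lemma~\ref{lem:synthesis} applies to $\mu_{m'}$. It gives an exponential polynomial $p$ with $|\widetilde K-p|\le e^{-M/2}$ on $[-\ell,\ell]$.

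The number $M$ is bounded by a power of $\log m$, and $M/R\lesssim\log\log m$. Apply \eqref{eqn:small} to $\mu_m$, and bound the tail of $\varphi_{R,M}$ by its $M$th moment \eqref{eqn:phi}. On $[-1,1]$ this gives
$$|\widetilde K*\mu_m|\le e^{-\sqrt m}+C\Big(\frac{2M}{R(c_0\log m-1)}\Big)^M\le e^{-M/2}.$$
Hence $|p*\mu_m|\le2e^{-M/2}$ on $[-1,1]$. The function $p*\mu_m$ solves the same differential equation as $p$. If $C_2$ is large, Lemma~\ref{lem:turan} gives, on $[-C_1N,C_1N]$,
$$|p*\mu_m|\le e^{24C_1NM/\ell}\,(CC_1N)^{CR}\cdot2e^{-M/2}\le2e^{-M/4}.$$
Since $R\gtrsim N^2$, it follows that $|\widetilde K*\mu_m|\le3e^{-M/4}\le e^{-C_1N\log N}$ on this interval. By \eqref{eqn:phi}, $\widetilde K$ satisfies \eqref{eqn:K} with $2L$ in place of $L$. Lemma~\ref{lem:low}, applied to $\widetilde K$ and $\mu_m$, now contradicts \eqref{eqn:large}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

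\begin{proof}
Apply assertion $(*)$ of Section~\ref{subsec:example} with $\tau=\tau_0$, $\varepsilon=\varepsilon_0$ and $\tau^*=\widetilde\tau$. It gives a constant $A$, depending only on $\delta$, such that $\cS_\delta$ contains an $(n',A\log n')$-degenerate activation $\sigma$ for every large $n'$. Take $n'=\max\{n_*,\lceil ne^B\rceil\}$, where $n_*$ is a large constant. Then
$$\Sigma_n(\sigma,B)\subset\Sigma_{n'}(\sigma,\log n'),\qquad\log n'\simeq B+\log n.$$
Lemma~\ref{lem:obstruction}, with $f=g_0/\|g_0\|_{H^r(\Omega)}$, gives $E_r(\Sigma_n(\sigma,B))\gtrsim(A\log n')^{-r}$. This proves \eqref{eqn:lower}.

For \eqref{eqn:minimax}, note that $V_m(\sigma)\subset\Sigma_n(\sigma,B)$. It remains to check that the constant in part 2 of Theorem~\ref{thm:upper} is uniform on $\cS_\delta$. For $\sigma\in\cS_\delta$, Cauchy's estimates bound $\sigma'$ and $\sigma''$ on $S_{1/64}$ by absolute constants. Moreover, $\sigma'>0$, $\int_\RR\sigma'\le3$, and
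$$\max_{[-1,1]}\sigma'\ge\tfrac12\big(\sigma(1)-\sigma(-1)\big)\ge\tanh1-\tfrac14>\tfrac12.$$
Thus we may take $\nu=1$, $a=1/64$ and an absolute constant $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poles}}

\begin{proof}
Let $K=\sigma^{(\nu)}$, and let $\mathcal P$ be its set of poles in $S_a$. The poles are nonreal and occur in conjugate pairs. The open set $G=S_a\setminus(\mathcal P+[-R_0,R_0])$ is connected and contains $\RR$. Let $\mu=\mu_{g,\theta}$, where $g\perp V_m(\sigma)$ is a unit vector and $\theta\in\Theta_m$. The function $F=K*\mu$ is holomorphic on $G$, and it is bounded on compact subsets uniformly in $\mu$.

By \eqref{eqn:zeros} and Rolle's theorem, $F$ has at least $m-\nu$ zeros in the bias interval. Apply Schwarz's lemma in a fixed thin rectangle around that interval. It gives $|F|\le Ce^{-cm}$ on a fixed disc in $G$. Let $\Gamma\subset G$ be the boundary of a fixed rectangle in the upper half of $S_a$ that encloses all the segments $z_0+[-R_0,R_0]$ with $z_0\in\mathcal P$ and $\im z_0>0$. The three-circles theorem, applied along finitely many chains of discs in $G$, gives $|F|\le Ce^{-cm}$ on $\Gamma$, with a smaller $c>0$.

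By the residue theorem, for every complex $\xi$,
$$\frac1{2\pi i}\oint_\Gamma F(z)e^{-i\xi z}\,dz=\Psi(\xi)\widehat\mu(\xi),\qquad\Psi(\xi)=\sum_{z_0\in\mathcal P,\ \im z_0>0}\operatorname*{Res}_{z=z_0}K(z)e^{-i\xi z}.$$
Hence $|\Psi(\xi)\widehat\mu(\xi)|\le Ce^{C|\xi|-cm}$. Each residue is a nonzero polynomial in $\xi$ times $e^{-i\xi z_0}$. So $\Psi$ is a nonzero entire function of exponential type, and it does not depend on $\mu$.

By the minimum modulus theorem \cite[Chapter~I, Theorem~11]{levin}, for every $N\ge1$ there is a circle centered at $0$, with radius in $[N,2N]$, on which $|\Psi|\ge e^{-CN}$. The maximum principle then gives $|\widehat\mu|\le e^{CN-cm}$ on $[-N,N]$. Take $N=c'm$ with $c'$ small, and apply Lemma~\ref{lem:dual}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Dilates and translates of an analytic activation behave differently when the parameters are confined to fixed intervals. The non-cancellation condition of \cite{lmx} gives the optimal rate for dilates. For translates, the exact worst-case rate is $(\log n)^{-r}$, even among increasing sigmoids that satisfy this condition and lie arbitrarily close to $\tanh$. Optimizing the directions and biases does not change this order. Finitely many poles in a strip restore the rate $n^{-r/d}$ for arbitrary distinct biases.

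The slow activation is specially constructed, and the pole condition is only sufficient. We have not characterized the activations that attain $n^{-r/d}$ with a fixed bias interval. We also do not know whether the lower bound \eqref{eqn:lower} is sharp in the range $(m/\log m)^{1/2}<B\le m$, or how slowly a single increasing analytic sigmoid can converge along all widths.

\end{document}
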